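# A Short Proof of the Swap Gap Bound for Ridge-Regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When one feature of a fitted logistic model is exchanged for another, refitting only the new coefficient is much cheaper than refitting the whole model. Babbar, Li, Zhong and Rudin showed that, under ridge regularization, the resulting excess loss is $O(1-\rho^2)$, where $\rho$ is the correlation between the two features. Most of their proof is spent locating the new coefficient. We show that this is unnecessary. Comparing residuals instead of coefficients reduces that part of the argument to discarding a negative square and expanding a $3\times3$ Gram determinant. The proof is self-contained and gives a stronger bound, whose constant is sharp.

## 1 Introduction

Algorithms for sparse classification often move between support sets by swapping one feature at a time [5, 7]. Babbar, Li, Zhong and Rudin [1] use such moves to explore the Rashomon set of sparse generalized additive models. When the exchanged features are correlated, their sampler optimizes only the incoming coefficient. Their main theorem [1, Theorem 3.1] justifies this shortcut by bounding the *swap gap*, the excess loss relative to a full refit.

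The only earlier proof we know of is the one in [1, Appendix A]. It has five steps. The first two reduce the gap to the change in the linear predictor. The other three control that change by showing that the new coefficient is close to $\rho$ times the old one. This requires an auxiliary model, the inversion of a scalar optimality equation, and separate estimates of two error terms.

We give a proof that never estimates the new coefficient. Under a ridge penalty, each optimized coefficient is a fixed multiple of the inner product of its feature with the residual. After this substitution, the unknown part of the new coefficient appears only in a term of favorable sign, and we drop that term.

The ingredients are standard. The relation between coefficients and residuals underlies the grouping effect of Zou and Hastie [10]. It also appears in the work of Hanada et al. [6], who use duality gaps to bound solutions after features are added or removed. Comparing two regularized minimizers through convexity is the usual method of stability analysis [2]. Closest in spirit are Cortes, Mohri and Talwalkar [3], who bound the effect of perturbing a kernel matrix; a swap is such a perturbation, of rank at most two. We also use scalar cocoercivity [8], the gradient bound for strongly convex functions [9], and the fact that the projections onto two lines differ in norm by the sine of their angle [4]. Each of these three facts is proved where it is used. The reduction from the gap to the change in residual is taken from [1] and is also reproved. Our contribution is the short bound on that change.

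## 2 Background: Feature Swaps and their Refits

Let $y\in\{\pm1\}^n$ be the labels. For $u,v\in\mathbb R^n$, write
$$\langle u,v\rangle_n=\tfrac1n u^\top v,\qquad \|u\|_n^2=\langle u,u\rangle_n .$$
The feature columns $x_k\in\mathbb R^n$ are standardized, so $\|x_k\|_n=1$. They are also centered in [1], but we do not need this. On a support $T$ with design matrix $X_T$, the objective is
$$\mathcal L(\omega)=\frac1n\sum_{l=1}^n\log\big(1+e^{-y_l\eta_l}\big)+\frac{\|\omega\|_2^2}{2\sigma^2},\qquad \eta=X_T\omega, \tag{1}$$
where $\sigma^2>0$. This is the objective analyzed in [1, Appendix A]. As there, the $\ell_0$ penalty is omitted because the two refits share a support.

**Definition 2.1 (Refits after a swap).** Let $S$ be the nonempty set of retained features, $i\notin S$ the outgoing feature, and $j\notin S$ the incoming feature.

- The *original fit* $\hat\omega=(\hat\omega_S,\hat\omega_i)$ minimizes $\mathcal L$ on $S\cup\{i\}$.
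- The *coordinate refit* $\omega_{\rm cd}=(\hat\omega_S,\omega_j^{\rm cd})$ minimizes $\mathcal L$ on $S\cup\{j\}$ over the coefficient of $j$ alone.
- The *full refit* $\omega_{\rm full}$ minimizes $\mathcal L$ on $S\cup\{j\}$ over all coefficients.

All three exist and are unique by strong convexity. We set
$$\rho=\langle x_i,x_j\rangle_n,\qquad \kappa_S=\lambda_{\max}\big(\tfrac1nX_S^\top X_S\big).$$
Counting $i$ as a member of $S$ can only increase $\kappa_S$, so our bound also holds under that convention.

## 3 Methodology

### 3.1 A Residual View of the Swap

The *residual* of a model with predictor $\eta$ is the vector $r(\eta)$ with entries
$$r(\eta)_l=\frac{y_l}{1+e^{y_l\eta_l}}.$$
Each entry lies in $(-1,1)$. Its derivative in $\eta_l$ is $-e^{y_l\eta_l}/(1+e^{y_l\eta_l})^2$, which lies in $[-\tfrac14,0)$. Differentiating Eq. (1) gives
$$\partial_k\mathcal L(\omega)=\frac{\omega_k}{\sigma^2}-\langle x_k,r(\eta)\rangle_n. \tag{2}$$
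Hence *an optimized coefficient equals $\sigma^2\langle x_k,r(\eta)\rangle_n$*, whether or not the other coefficients are optimized.

Geometrically, an optimized feature contributes $\sigma^2$ times the projection of the residual onto its own line. A swap turns this line through an angle whose sine is $\sqrt{1-\rho^2}$, which explains the form of the bound.

### 3.2 Bounding the Swap Gap

**Theorem 3.1 (Swap gap bound via residuals).** *In the setting of Definition 2.1, let $\hat r$ be the residual of the original fit. Then*
$$\mathcal L(\omega_{\rm cd})-\mathcal L(\omega_{\rm full})\le\frac{\sigma^6\kappa_S}{32}\,\|\hat r\|_n^2\,(1-\rho^2). \tag{3}$$
*In particular,*
$$\mathcal L(\omega_{\rm cd})-\mathcal L(\omega_{\rm full})\le\frac{\sigma^2\kappa_S}{32}\Big(|\hat\omega_i|+\sigma^2\big(1+\tfrac{|\hat\omega_i|}{4}\big)\Big)^2(1-\rho^2), \tag{4}$$
*and the gap tends to zero as $|\rho|\to1$.*

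Eq. (4) is Theorem 3.1 of [1]. The complete proof is in Appendix A.

## 4 Comparisons

### 4.1 Working with residuals removes the coefficient estimate

Table 1 compares the two arguments. They share the reduction to the change in residual. The saving comes from replacing Steps 3–5 of [1] by Eqs. (5) and (6) in Appendix A.

**Table 1:** Components of the two proofs.

| Component | Proof in [1] | This proof |
|---|---|---|
| Gradient bound from strong convexity | used | used |
| Auxiliary model with coefficient $\rho\hat\omega_i$ | used | not needed |
| Inversion of the scalar optimality equation | used | not needed |
| Splitting into two error terms | used | not needed |
| Uses of the slope bounds for the sigmoid | three | one |
| Source of the factor $1-\rho^2$ | a completed square and two projection identities | one determinant |

### 4.2 The constant in the stronger bound cannot be improved

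**Proposition 4.1 (Sharpness).** *For every $\rho\in(-1,1)$ there is a dataset with $n=4$, centered and standardized columns, $\kappa_S=1$ and $\langle x_i,x_j\rangle_n=\rho$, on which both sides of Eq. (3) equal*
$$\frac{\sigma^6(1-\rho^2)}{128}\big(1+O(\sigma^2)\big)\qquad\text{as }\sigma\to0.$$

**Normalization.** Algorithm 2 of [1] is written with a summed log-likelihood, whereas the proof in [1] uses the mean, as we do. The summed objective is $n$ times Eq. (1) with $\sigma^2$ replaced by $n\sigma^2$. For that objective, Eq. (3) therefore holds with an extra factor $n^4$.

Eq. (4) must be read with the mean loss. On the dataset of Proposition 4.1, the summed objective has gap asymptotic to $2\sigma^6(1-\rho^2)$. It also has $\hat\omega_i\sim2\sigma^2$, so the right side of Eq. (4) would be asymptotic to only $\frac9{32}\sigma^6(1-\rho^2)$.

## 5 Conclusion

The swap gap bound follows from first-order optimality, the slope of the sigmoid, and the nonnegativity of a Gram determinant. No estimate of the refitted coefficient is required. Since $\|\hat r\|_n\le1$, the argument also shows that both occurrences of $|\hat\omega_i|$ can be deleted from the bound of [1]. The resulting guarantee, $\sigma^6\kappa_S(1-\rho^2)/32$, can be evaluated before any model is fitted.

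## A Proofs

**Theorem 3.1.** *In the setting of Definition 2.1, with $\hat r$ the residual of the original fit,*
$$\mathcal L(\omega_{\rm cd})-\mathcal L(\omega_{\rm full})\le\frac{\sigma^6\kappa_S}{32}\|\hat r\|_n^2(1-\rho^2)\le\frac{\sigma^2\kappa_S}{32}\Big(|\hat\omega_i|+\sigma^2\big(1+\tfrac{|\hat\omega_i|}{4}\big)\Big)^2(1-\rho^2).$$

*Proof.* Write the residual of the coordinate refit as $\hat r-d$, and put $a=\langle x_i,\hat r\rangle_n$ and $b=\langle x_j,\hat r\rangle_n$. By Eq. (2),
$$\hat\omega_i=\sigma^2a,\qquad \omega_j^{\rm cd}=\sigma^2\big(b-\langle x_j,d\rangle_n\big).$$

**Step 1: The change in the residual.** From the original fit to the coordinate refit, the predictor changes by $u=\omega_j^{\rm cd}x_j-\hat\omega_ix_i$. By the mean value theorem, $d_l=c_lu_l$ with $0<c_l\le\frac14$, so $4d_l^2\le d_lu_l$. Averaging over $l$ and substituting the two coefficients gives
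$$4\|d\|_n^2\le\langle d,u\rangle_n=\sigma^2\langle d,\,bx_j-ax_i\rangle_n-\sigma^2\langle d,x_j\rangle_n^2. \tag{5}$$
Dropping the last term and applying Cauchy–Schwarz, we get $\|d\|_n\le\frac{\sigma^2}{4}\|bx_j-ax_i\|_n$.

The Gram determinant of $x_i,x_j,\hat r$ is nonnegative:
$$0\le\det\begin{pmatrix}1&\rho&a\\ \rho&1&b\\ a&b&\|\hat r\|_n^2\end{pmatrix}=(1-\rho^2)\|\hat r\|_n^2-\underbrace{(a^2-2\rho ab+b^2)}_{=\,\|bx_j-ax_i\|_n^2}. \tag{6}$$
Hence $\|d\|_n^2\le\frac{\sigma^4}{16}\|\hat r\|_n^2(1-\rho^2)$.

**Step 2: From the residual to the loss.** Let $g=\nabla\mathcal L(\omega_{\rm cd})$. The coefficient of $j$ is optimized, so $g_j=0$. For $k\in S$, Eq. (2) gives $\hat\omega_k=\sigma^2\langle x_k,\hat r\rangle_n$, and therefore $g_k=\langle x_k,d\rangle_n$. Thus
$$\|g\|_2^2=\big\|\tfrac1nX_S^\top d\big\|_2^2\le\kappa_S\|d\|_n^2.$$
The logistic loss is convex, so $\mathcal L$ is $\sigma^{-2}$-strongly convex. With $h=\omega_{\rm cd}-\omega_{\rm full}$, this yields
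$$\mathcal L(\omega_{\rm cd})-\mathcal L(\omega_{\rm full})\le g^\top h-\frac{\|h\|_2^2}{2\sigma^2}\le\frac{\sigma^2}{2}\|g\|_2^2\le\frac{\sigma^6\kappa_S}{32}\|\hat r\|_n^2(1-\rho^2).$$
The second inequality of the theorem follows from $\sigma^2\|\hat r\|_n\le\sigma^2\le|\hat\omega_i|+\sigma^2(1+|\hat\omega_i|/4)$. $\square$

The next result is not used in the proof above.

**Proposition 4.1.** *For every $\rho\in(-1,1)$ there is a centered, standardized dataset with $n=4$, $\kappa_S=1$ and $\langle x_i,x_j\rangle_n=\rho$, on which both sides of Eq. (3) equal $\frac{\sigma^6(1-\rho^2)}{128}(1+O(\sigma^2))$ as $\sigma\to0$.*

*Proof.* Put $t=\sigma^2$ and $s=\sqrt{1-\rho^2}$. Take $y=(1,1,-1,-1)$, $v=(1,-1,1,-1)$, $S=\{k\}$, and
$$x_i=y,\qquad x_j=\rho y+sv,\qquad x_k=\rho v-sy.$$
These columns are centered and standardized, with $\kappa_S=1$ and $\langle x_i,x_j\rangle_n=\rho$.

By Eq. (2), all coefficients of $\hat\omega$ and $\omega_{\rm cd}$ are at most $t$ in absolute value. Both predictors are therefore $O(t)$, and both residuals satisfy $r(\eta)=y/2-\eta/4+O(t^2)$. In particular $\|\hat r\|_n^2=\frac14+O(t)$, which gives the claim for the right side of Eq. (3).

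Using Eq. (2) again, $\hat\omega_i=t/2+O(t^2)$ and $\omega_j^{\rm cd}=t\rho/2+O(t^2)$. Since $\rho x_j-x_i=sx_k$, the quantities in the previous proof satisfy
$$u=\tfrac{ts}{2}x_k+O(t^2),\qquad d=\tfrac{ts}{8}x_k+O(t^2),\qquad g_k=\tfrac{ts}{8}+O(t^2).$$
We have $\partial_k^2\mathcal L\le M:=\frac1t+\frac14$ everywhere. Changing the $k$th coefficient of $\omega_{\rm cd}$ by $-g_k/M$ thus lowers $\mathcal L$ by at least
$$\frac{g_k^2}{2M}=\frac{t^3s^2}{128}\big(1+O(t)\big).$$
This is a lower bound on the gap, and Eq. (3) supplies the matching upper bound. $\square$
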